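\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tce}{\texttt{TCE}}
\newcommand{\fpi}{\texttt{Forest-PI}}

\title{The Horizon Exponent of Incoherent Low-Rank\\ Reinforcement Learning Is Five}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study discounted Markov decision processes with a generative model, in which the $S\times A$ value matrix of every deterministic policy has rank at most $d$ and coherence at most $\mu$. Let $H=1/(1-\gamma)$. For well-conditioned value matrices, Stojanovic, Jedra and Proutiere showed that order $(S+A)H^8/\eps^2$ samples suffice to find an $\eps$-optimal policy, and they proposed $(S+A)H^3/\eps^2$ as the goal. We determine the minimax sample complexity, with no assumption on conditioning. For $S=A=n$ and $\mu^2d\le H^2$, it is
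\[
\widetilde\Theta\big(\min\{n^2H^3,\ \mu^2d\,nH^5\}/\eps^2\big).
\]
The upper bound is attained in polynomial time. It follows from a reduction that is valid in every finite MDP: finding an $\eps$-optimal policy costs about as much as \emph{one} evaluation of a deterministic policy at accuracy $\eps/H$. The reduction uses random spanning forests to replace a randomized policy by a deterministic one with the same expected values. Our lower bound shows that the reduction is tight, so that control is harder than evaluation by a factor $H^2$. Even with constant rank, spikiness and condition number, we show that a bound valid at all accuracies must have horizon exponent at least four.
\end{abstract}

\section{Introduction}

With a generative model, an $\eps$-optimal policy of a Markov decision process (MDP) with $S$ states and $A$ actions can be found from $\tO(SAH^3/\eps^2)$ samples, where $H=1/(1-\gamma)$ is the effective horizon. This rate is optimal \cite{azar,li}. Low-rank reinforcement learning seeks to replace the product $SA$ by the sum $S+A$, by treating value functions as matrices to be completed \cite{shah,sam}.

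Stojanovic, Jedra and Proutiere \cite{sjp} studied a version of this problem with no structural assumption on the transition kernel. They define the rank of an MDP as the largest rank of $Q^\pi$ over deterministic policies $\pi$. Their algorithm, \texttt{LoRa-PI}, has the desired dependence on $S+A$ and $\eps$. It pays a factor $H^8$, and the fourth power of the worst condition number of the matrices $Q^\pi$. They state $(S+A)H^3/\eps^2$ as the rate one would hope for, and they ask whether the condition number can be avoided.

The horizon exponent decides when low rank is useful at all. We show that for incoherent value matrices it equals five, and that no condition number is needed. In particular, when $S=A=n$ and the rank and coherence are constant, the structure improves the minimax rate exactly when $n$ exceeds $H^2$, up to logarithms.

\textbf{Contributions.} The main result is the minimax rate in Theorem~\ref{thm:minimax}. It has three ingredients.

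\emph{1. Policy evaluation without a condition number.} We give a procedure, \tce, that estimates every entry of $Q^\pi$ to accuracy $\theta$. For large $n$ and $H$ it uses $\tO(\mu^2d\,nH^3/\theta^2)$ samples (Theorem~\ref{thm:eval}). The singular values of $Q^\pi$ are arbitrary.

\emph{2. A reduction from control to evaluation.} Suppose that deterministic policies can be evaluated to accuracy $\theta$ with $c/\theta^2$ samples, by any method. Our algorithm \fpi\ then finds a deterministic $\eps$-optimal policy with $\tO((c+SH^3)H^2/\eps^2)$ samples (Theorem~\ref{thm:reduction}). Approximate policy iteration multiplies $c/\eps^2$ by $H^5$, and its confident variant \cite{capi} multiplies it by $H^3$. Our factor $H^2$ is the best possible.

\emph{3. Lower bounds.} We construct low-rank MDPs on which every learner, whether model-based or not, needs as many samples as the better of \fpi\ and the tabular method, up to logarithms (Theorem~\ref{thm:lower}). A variant satisfies the assumptions of \cite{sjp} with constant parameters. It shows that their guarantee cannot hold over its range of $\eps$ with any horizon exponent below four.

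\begin{table}[h]
\centering\small
\begin{tabular}{lll}
\toprule
Result & Assumption on each $Q^\pi$ & Samples\\
\midrule
Tabular \cite{azar,li} & none & $n^2H^3/\eps^2$\\
\texttt{LoRa-PI} \cite{sjp} & rank $d$, spikiness $\alpha$, condition number $\kappa$ & $\alpha^2\kappa^4d^2\,nH^8/\eps^2$\\
\fpi\ (Theorem~\ref{thm:upper}) & rank $d$, coherence $\mu$ & $\mu^2d\,nH^5/\eps^2$\\
Lower bound (Theorem~\ref{thm:lower}) & rank $d$, coherence $\mu$ & $\mu^2d\,nH^5/\eps^2$\\
\bottomrule
\end{tabular}
\caption{Rates for large $S=A=n$ and $\mu^2d\le H^2$, without logarithms. One always has $\mu\le\alpha\kappa$.}
\end{table}

\paragraph{Notation.} For a matrix $M$, $\|M\|_\infty$ is the largest absolute entry, $\|M\|_\op$ is the operator norm, and $\|M\|_{\rm F}$ is the Frobenius norm. For lists $\cI,\cJ$ of indices, possibly with repetitions, $M_{\cI,\cJ}$ is the corresponding submatrix. We write $\one_B$ for the indicator vector of a set $B$, $e_i$ for a coordinate vector, and $\|\cdot\|_2$ for the Euclidean norm. The symbols $\tO$ and $\widetilde\Theta$ hide powers of the logarithms of $S,A,H,d,\mu$ and of the inverse accuracy and failure probability.

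\section{Related Work}

\textbf{Low-rank value matrices.} Shah et al.\ \cite{shah} combine value iteration with completion from known anchor rows and columns. They assume only that $Q^\star$ has low rank, but they need a small discount factor. Sam, Chen and Yu \cite{sam} treat episodic MDPs. When near-optimal policies have low-rank values, they obtain $\tO(d^3(S+A)H^6/\eps^2)$ samples, with regularity parameters of the matrices held constant. Their method evaluates each stage once, by backward induction, which is unavailable in a discounted MDP. Their lower bound concerns a model in which some state-action pairs cannot be queried.

The closest work is \cite{sjp}, whose model we adopt. \texttt{LoRa-PI} has one advantage over our algorithm: given a sampling budget, it needs no bounds on the parameters of the matrices. We take $d$ and $\mu$ as inputs.

\textbf{Entry-wise matrix estimation.} Our evaluation procedure is a skeleton (CUR) method, as in \cite{shah,sam,sjp}. Uniform anchors with a thresholded pseudo-inverse were analyzed in operator norm by Chiu and Demanet \cite{chiu}. Tran and Vu \cite{tranvu} obtain entry-wise bounds free of the condition number under uniform sampling of entries, with a higher power of the rank. We need a leading term that is linear in $\mu^2d$.

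\textbf{From evaluation to control.} Confident approximate policy iteration \cite{capi} uses $\tO(H)$ evaluations of deterministic policies at accuracy of order $\eps/H$. With a Monte Carlo evaluator this gives horizon exponent six.

Our reduction builds on several known tools. Running exponential weights at each state is due to Even-Dar, Kakade and Mansour \cite{evendar}; see also \cite{politex}. Randomized multilevel estimators \cite{blanchet} were used to reduce the bias of gradient oracles in \cite{asi}. Policy switching is from \cite{chang}. Wilson's algorithm \cite{wilson} has been used to estimate solutions of Laplacian systems \cite{pilavci}. It is also known that the values of randomized policies lie in the convex hull of those of deterministic policies \cite{dadashi}. Our observation is that Wilson's algorithm samples from such a convex combination, cheaply and without knowledge of the kernel.

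\textbf{Lower bounds.} Our construction uses the slowly exiting states of Azar, Munos and Kappen \cite{azar}. It also uses states at which the action is irrelevant. Weisz, Gy\"orgy and Szepesv\'ari \cite{ignore} identified such states as the difference between linear value functions and linear kernels.

\section{Preliminaries}

\subsection{Low-rank Markov decision processes}

The state and action spaces $\cS,\cA$ have sizes $S$ and $A\ge2$. The transition kernel is $p$ and the discount factor is $\gamma\in(0,1)$. Rewards are random, lie in $[-1,1]$, and have mean $r(s,a)$. A \emph{sample} is an independent draw of the reward and the next state at a pair $(s,a)$ chosen by the learner.

We write $\pi$ for deterministic stationary policies and $q$ for randomized stationary policies. Their value functions are $V^\pi$ and $V^q$. The value matrix of $\pi$ is
\begin{equation}\label{eq:Q}
Q^\pi(s,a)=r(s,a)+\gamma\sum_{s'}p(s'|s,a)V^\pi(s'),
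\end{equation}
and $Q^q$ is defined likewise. All values lie in $[-H,H]$. A policy is $\eps$-optimal if its value is at least $V^\star(s)-\eps$ at every state $s$.

For a class $\cM$ of MDPs, let $T^\star(\cM,\eps)$ be the least $T$ such that some learner, using at most $T$ samples, returns an $\eps$-optimal stationary policy with probability at least $3/4$ on every MDP in $\cM$. The returned policy may be randomized.

The discounted return of a rollout of length $\tau$ lies in $[-H,H]$ and has bias at most $He^{-\tau/H}$. By Hoeffding's inequality, for $\theta\le H$, rollouts therefore estimate $V^\pi$ within $\theta$ at all states, with high probability, from $\tO(SH^3/\theta^2)$ samples.

\subsection{Coherence, spikiness and the condition number}

Let $M=U\Sigma W^\top$ be the compact singular value decomposition of an $S\times A$ matrix of rank $d_M\ge1$. As in \cite{sjp}, its coherence, spikiness and condition number are
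\[
\mu(M)=\max_{s,a}\max\Big\{\sqrt{\tfrac{S}{d_M}}\|U_{s,:}\|_2,\ \sqrt{\tfrac{A}{d_M}}\|W_{a,:}\|_2\Big\},\quad
\alpha(M)=\frac{\sqrt{SA}\|M\|_\infty}{\|M\|_{\rm F}},\quad
\kappa(M)=\frac{\sigma_1(M)}{\sigma_{d_M}(M)}.
\]
We set all three to $1$ for the zero matrix.

\begin{definition}
$\cM(d,\mu)$ is the class of MDPs in which $Q^\pi$ has rank at most $d$ and coherence at most $\mu$ for every deterministic $\pi$. The class $\cM_{\rm wc}(d,\alpha,\kappa)$ is defined in the same way, with the coherence bound replaced by $\alpha(Q^\pi)\le\alpha$ and $\kappa(Q^\pi)\le\kappa$.
\end{definition}

The second class is the one studied in \cite{sjp}. It is contained in a class of the first kind:
\begin{equation}\label{eq:inclusion}
\cM_{\rm wc}(d,\alpha,\kappa)\subseteq\cM(d,\alpha\kappa).
\end{equation}
Indeed, since $\|M\|_{\rm F}\le\sqrt{d_M}\,\sigma_1(M)$,
\[
\|U_{s,:}\|_2\le\frac{\|M_{s,:}\|_2}{\sigma_{d_M}(M)}\le\frac{\sqrt A\,\|M\|_\infty}{\sigma_{d_M}(M)}\le\alpha(M)\kappa(M)\sqrt{d_M/S},
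\]
and the same argument applies to $W$.

\subsection{Deterministic vs.\ randomized policies}\label{sec:rand}

Methods that average noise across iterations usually evaluate randomized policies. A rank bound for deterministic policies does not extend to these, as the following example shows.

Take actions $1,\dots,k$ and states $0,1,\dots,k+1$. States $0$ and $k+1$ are absorbing, and only $k+1$ gives a reward. At a state $1\le j\le k$, action $1$ leads to $j+1$ and the other actions lead to $0$. Let $g_j=\gamma V(j+1)-V(j)$. Under a deterministic policy at most one $g_j$ is nonzero. Under the uniform policy all are nonzero.

For each $1\le j\le k$, add a state from which every action leads to a uniform element of $\{1,\dots,k+1\}$, with one exception. Under action $j$, a fraction $\gamma$ of the mass of state $j$ is moved to $j+1$, and the rest of that mass is moved to $0$. The row of the new state in the value matrix is a multiple of $\one$ plus $\gamma g_je_j/(k+1)$. So every deterministic policy has rank at most $3$, while the uniform policy has rank at least $k-1$.

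Our algorithm must therefore call its evaluator on deterministic policies only.

\section{Thresholded Cross Estimation}\label{sec:tce}

Thresholded Cross Estimation (\tce) takes a deterministic policy $\pi$, an accuracy $\theta\le H$, and the bounds $d,\mu$. Set
\[
m=\lceil 8\mu^2d\log(32d)\rceil,\qquad t=\theta/70 .
\]
Every average below uses fresh samples, even if a state-action pair occurs more than once.

\emph{\underline{Phase 1.} The core.} Draw lists $\cI=(i_1,\dots,i_m)$ of states and $\cJ=(j_1,\dots,j_m)$ of actions, independently and uniformly with replacement. Estimate each entry of $Q^\pi_{\cI,\cJ}$ by the mean of $\lceil mH^2/t^2\rceil$ rollouts of length $\lceil H\log(mH/t)\rceil$. Call the result $\widehat C$. Set to zero the singular values of $\widehat C$ that are at most $10t$, and let $F$ be the pseudo-inverse of the resulting matrix.

\emph{\underline{Phase 2.} State values.} Use rollouts to compute $\widehat V\in[-H,H]^{\cS}$ such that $\|\widehat V-V^\pi\|_\infty\le t/\sqrt m$ with probability at least $31/32$.

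\emph{\underline{Phase 3.} The cross.} Let $N=\lceil2\sqrt d\,\log(200SA)H^2/t^2\rceil$. For each state $s$, form $\widehat X_s\in\mathbb R^m$, whose $l$-th coordinate is the mean of $N$ draws of ``reward plus $\gamma\widehat V(\text{next state})$'' at $(s,j_l)$. For each action $a$, form $\widehat Y_a\in\mathbb R^m$ in the same way from the pairs $(i_l,a)$. Return
\[
\widehat Q(s,a)=\widehat X_s^\top F\,\widehat Y_a .
\]

The threshold removes the need for a condition number, because a direction too weak to be seen in the core contributes little to any entry. Phase 2 lets all entries of the cross share the same rollouts, which keeps the leading term linear in $d$.

\begin{theorem}\label{thm:eval}
Suppose that $\|Q^\pi-M\|_\infty\le\theta/(70m)$ for some matrix $M$ of rank at most $d$ and coherence at most $\mu$. Then \tce\ satisfies $\PP(\|\widehat Q-Q^\pi\|_\infty\le\theta)\ge3/4$, and the number of samples it uses is
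\[
\tO\Big(\frac{\mu^2d}{\theta^2}\big[(S+\mu^4d^2)H^3+\sqrt d\,(S+A)H^2\big]\Big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:eval}.

\section{Forest Policy Iteration}\label{sec:fpi}

The algorithm of this section uses the structure of the MDP only through the following interface.

\begin{definition}
An \emph{evaluator with cost $c$ and floor $\omega$} takes a deterministic policy $\pi$ and an accuracy $\theta\in[\omega,H]$. It uses at most $c/\theta^2$ samples and returns $\widehat Q$ with $\PP(\|\widehat Q-Q^\pi\|_\infty\le\theta)\ge3/4$.
\end{definition}

We turn an evaluator into a cheap and almost unbiased estimator of $Q^q$ for any randomized policy $q$. This takes two steps.

\subsection{Step 1: Sampling a deterministic policy}

Drawing $\pi(s)\sim q(\cdot|s)$ independently at each state does not preserve values in expectation, since a trajectory may visit a state more than once. We correlate the draws through a random spanning forest.

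Add a terminal state $\dagger$. Let $\bar p(s'|s,a)=\gamma p(s'|s,a)$ and $\bar p(\dagger|s,a)=1-\gamma$. The procedure $\texttt{Forest}(q)$ starts with $\mathcal T=\{\dagger\}$ and repeats the following until $\mathcal T$ contains every state.
\begin{enumerate}
\item From the first state outside $\mathcal T$, follow $q$ under the kernel $\bar p$ until the walk hits $\mathcal T$.
\item Erase the loops of the walk in the order in which they appear.
\item For each state $s\notin\mathcal T$ on the remaining path, let $\pi(s)$ be the action used on the retained step out of $s$. Add these states to $\mathcal T$.
\end{enumerate}

\begin{lemma}\label{lem:forest}
The policy $\pi=\texttt{Forest}(q)$ satisfies $\EE[V^\pi]=V^q$ and $\EE[Q^\pi]=Q^q$. The procedure uses at most $SH$ samples in expectation.
\end{lemma}

\subsection{Step 2: Removing the bias of the evaluator}

For a target accuracy $\eps\le H$, set
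\[
L=\lceil\log_2(24H^2/\eps)\rceil,\qquad \theta_\ell=2^{-\ell}H,\qquad J=12L+13 .
\]
Thus $\eps/(48H)<\theta_L\le\eps/(24H)$. For $1\le\ell\le L$, let $\widehat Q_\ell$ be the entry-wise median of $J$ independent calls to the evaluator at accuracy $\theta_\ell$, clipped to $[-H,H]$. Let $\widehat Q_0=0$.

The procedure $\texttt{Debias}(\pi)$ selects level $\ell\in\{1,\dots,L\}$ with probability $4^{-\ell}$. It computes $\widehat Q_\ell$ and $\widehat Q_{\ell-1}$ only, and returns $G=4^\ell(\widehat Q_\ell-\widehat Q_{\ell-1})$. With the remaining probability it returns $G=0$.

\begin{lemma}\label{lem:debias}
If the evaluator has cost $c$ and floor $\eps/(48H)$, then $G=\texttt{Debias}(\pi)$ satisfies
\[
\|\EE[G]-Q^\pi\|_\infty\le\sqrt2\,\theta_L,\qquad \EE\|G\|_\infty^2\le20LH^2 .
\]
The procedure uses at most $2JLc/H^2$ samples in expectation.
\end{lemma}

So $G$ has the bias of the finest level. Up to logarithms, it has the cost and the second moment of the coarsest level.

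\subsection{The algorithm and its guarantees}

\begin{algorithm}[h]
\KwIn{accuracy $\eps$, confidence $\delta$, an evaluator with cost $c$}
Set $K=\lceil2560LH^4\log(A)/\eps^2\rceil$ and $\eta=\sqrt{\log(A)/(10LH^2K)}$\;
Set $B=K(SH+2JLc/H^2)$ and $R=\lceil4\log(2S/\delta)\rceil$\;
\For{run $j=1,\dots,R$, independently}{
 \For{$k=1,\dots,K$}{
  $q_k(a|s)\propto\exp\big(\eta\sum_{i<k}G_i(s,a)\big)$ for all $s,a$\;
  $\pi_k\gets\texttt{Forest}(q_k)$ and $G_k\gets\texttt{Debias}(\pi_k)$\;
 }
 Let $\pi^{(j)}$ be a uniformly chosen element of $(\pi_1,\dots,\pi_K)$\;
 (If the run is about to exceed $4B$ samples, stop it and let $\pi^{(j)}$ be any deterministic policy)\;
}
By rollouts, compute $\widehat V_1,\dots,\widehat V_R$ such that $\max_j\|\widehat V_j-V^{\pi^{(j)}}\|_\infty\le\eps/(4H)$ with probability at least $1-\delta/2$\;
\KwOut{$\hat\pi(s)=\pi^{(j(s))}(s)$, where $j(s)\in\arg\max_j\widehat V_j(s)$}
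\caption{Forest Policy Iteration (\fpi)}
\end{algorithm}

\begin{theorem}[Control reduces to evaluation]\label{thm:reduction}
Let $\eps\in(0,H]$ and $\delta\in(0,1)$. Consider any finite MDP and an evaluator for it with cost $c$ and floor $\eps/(48H)$. With probability at least $1-\delta$, the deterministic policy returned by \fpi\ is $\eps$-optimal. The number of samples is always at most
\[
\tO\Big(\frac{(c+SH^3)H^2}{\eps^2}\Big).
\]
\end{theorem}

The two lemmas and the theorem are proved in Appendix~\ref{app:fpi}. Taking \tce\ as the evaluator, with the cost given by Theorem~\ref{thm:eval}, we obtain our upper bound.

\begin{theorem}\label{thm:upper}
Let $\eps\in(0,H]$ and $\delta\in(0,1)$. On every MDP in $\cM(d,\mu)$, \fpi\ with \tce\ returns an $\eps$-optimal policy with probability at least $1-\delta$. It runs in time polynomial in $S,A,H,d,\mu,1/\eps$ and $\log(1/\delta)$, and the number of samples it uses is
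\[
\tO\Big(\frac{\mu^2d}{\eps^2}\big[(S+\mu^4d^2)H^5+\sqrt d\,(S+A)H^4\big]\Big).
\]
The same holds if each $Q^\pi$ is only within $\eps/(3360\,mH)$, entry-wise, of a matrix of rank at most $d$ and coherence at most $\mu$.
\end{theorem}

By \eqref{eq:inclusion}, the theorem covers the setting of \cite{sjp}. There it gives $\tO(\alpha^2\kappa^2d^{3/2}(S+A)H^5/\eps^2)$ samples once $S\ge\alpha^4\kappa^4d^2$. It also drops their requirement that $\eps$ be small compared with the values of the initial policy.

\section{Lower Bounds and the Minimax Rate}\label{sec:lower}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0>0$ such that the following holds for $S=A=n\ge128$, $H\ge10$ and $0<\eps\le H/10$.
\begin{enumerate}
\item[(a)] If $d\ge3$ and $\mu\ge5$, then
\[
T^\star(\cM(d,\mu),\eps)\ge c_0\,\frac{nH^3}{\eps^2}\min\{n,\ \mu^2dH^2\}.
\]
\item[(b)] If $\kappa\ge25$ and $\kappa\eps\ge800$, then
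\[
T^\star(\cM_{\rm wc}(3,3,\kappa),\eps)\ge c_0\,\frac{nH^3}{\eps^2}\min\{n,\ \kappa\eps\}.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}; we describe the idea here. Among order $n^2$ pairs that loop back to their own state, one hidden pair $(s^*,a^*)$ has an advantage of order $\eps/H$. Repeating it gains $2\eps$. Searching for it directly costs order $n^2H^3/\eps^2$ samples.

Low rank and incoherence force this pair to leave a trace in row $s^*$ and in column $a^*$, so that only order $n$ places need to be examined. However, the trace can be as small as $x\asymp\eps/(H\mu\sqrt d)$. We store it in the value of a state that takes about $H$ steps to exit. Reading such a value costs order $H^3/x^2$ samples, and $nH^3/x^2$ is the claimed rate.

\begin{theorem}[Minimax rate]\label{thm:minimax}
Let $S=A=n\ge128$, $H\ge10$, $0<\eps\le H/10$, $d\ge3$, $\mu\ge5$ and $\mu^2d\le H^2$. Then
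\[
T^\star(\cM(d,\mu),\eps)=\widetilde\Theta\left(\min\Big\{\frac{n^2}{(1-\gamma)^3\eps^2},\ \frac{\mu^2d\,n}{(1-\gamma)^5\eps^2}\Big\}\right).
\]
\end{theorem}

\begin{proof}
The lower bound is Theorem~\ref{thm:lower}(a). If $n\ge\mu^2dH^2$, then $n\ge\mu^4d^2$ and $\sqrt d\le H$, so Theorem~\ref{thm:upper} gives $\tO(\mu^2d\,nH^5/\eps^2)$.

Otherwise we use the result of \cite{li}: with known rewards, $\tO(SAH^3/\eps^2)$ samples suffice in every MDP and for every $\eps\le H$. Unknown rewards can first be estimated within $\eps/(4H)$ from $\tO(H^2/\eps^2)$ samples per pair. This changes the value of each policy by at most $\eps/4$.
\end{proof}

We note three consequences.

(i) For large $n$, estimating the whole value matrix of a given deterministic policy costs $\tO(\mu^2d\,nH^3/\eps^2)$ samples, while control costs $H^2$ times as many. So the factor $H^2$ in Theorem~\ref{thm:reduction} cannot be replaced by a smaller power of $H$.

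(ii) Take $\kappa=25$, $\eps=H/10$ and $n\ge H\ge320$ in Theorem~\ref{thm:lower}(b). The lower bound is $\Omega(nH^4/\eps^2)$, with constant rank, spikiness and condition number. In these MDPs $\|Q^\pi\|_\infty=H$, so this $\eps$ is in the range covered by \cite{sjp}, up to a logarithmic factor. Hence the rate $(S+A)H^3/\eps^2$ cannot hold throughout that range.

(iii) Letting $\kappa$ grow in Theorem~\ref{thm:lower}(b) recovers the tabular rate. Thus the condition number can be removed when the coherence is bounded, and it cannot be removed when only the spikiness is bounded.

\section{Conclusion}

We determined the sample complexity of MDPs whose deterministic policies have incoherent low-rank value matrices. For $S=A$ and $\mu^2d\le H^2$, the bounds match up to logarithms in the number of states and actions, the rank, the coherence, the horizon and the accuracy. The reduction behind the upper bound applies to any structure that makes deterministic policies cheap to evaluate.

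Two questions remain open. First, our bounds need not match when $S$ and $A$ are of very different sizes, or when $\mu^2d>H^2$. Second, the MDPs that force exponent five are ill conditioned. For constant spikiness and condition number, we have shown that the best exponent valid at all accuracies lies between four and five, and we have not excluded exponent three when $\eps=O(1)$.

\appendix

\section{Thresholded Cross Estimation Analysis}\label{app:eval}

We prove Theorem~\ref{thm:eval}. The three phases use $\tO(m^3H^3/\theta^2)$, $\tO(mSH^3/\theta^2)$ and $(S+A)mN$ samples, respectively. Their sum is the stated bound.

For the error, let $C=M_{\cI,\cJ}$ and recall that $\|Q^\pi-M\|_\infty\le t/m$. We use five events, each of failure probability at most $1/32$. By Hoeffding's lemma, a centered mean of $N'$ independent variables in $[-H,H]$ is sub-Gaussian with variance proxy $H^2/N'$.

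\paragraph{The anchors.} We claim that, outside two such events, there are vectors $x_s,y_a\in\mathbb R^m$ of norm at most $1$ with
\begin{equation}\label{eq:skeleton}
M_{s,\cJ}=x_s^\top C,\qquad M_{\cI,a}=Cy_a,\qquad M_{s,a}=x_s^\top Cy_a\qquad\text{for all }s,a .
\end{equation}
This is trivial if $M=0$, so let $M=U\Sigma W^\top\neq0$.

We use the matrix Chernoff bound \cite{tropp}. Consider a sum of independent positive semidefinite matrices, each of dimension at most $d$ and norm at most $b$. If the mean of the sum is $\nu I$, then its least eigenvalue exceeds $\nu/2$ except with probability at most $de^{-\nu/(8b)}$.

Apply this to $U_{\cI,:}^\top U_{\cI,:}$, with $\nu=m/S$ and $b=\mu^2d/S$. By the choice of $m$, the failure probability is at most $1/32$. On the good event, the least-norm solution of $x_s^\top U_{\cI,:}=U_{s,:}$ satisfies $\|x_s\|_2^2\le(2S/m)(\mu^2d/S)\le1$. It also satisfies $M_{s,:}=x_s^\top M_{\cI,:}$. In the same way, $M_{:,a}=M_{:,\cJ}\,y_a$ with $\|y_a\|_2\le1$. This gives \eqref{eq:skeleton}.

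\paragraph{The core.} Condition on the anchors, and let $E=\widehat C-C$. Each entry of $\EE[E]$ has absolute value at most $2t/m$, half from truncating the rollouts and half from $Q^\pi-M$. So $\|\EE[E]\|_\op\le2t$.

The entries of $Z=E-\EE[E]$ are independent and sub-Gaussian with variance proxy $t^2/m$. Let $\mathcal N$ be a $1/4$-net of the unit sphere of $\mathbb R^m$ with $|\mathcal N|\le9^m$. Then $\|Z\|_\op\le2\max_{u,v\in\mathcal N}u^\top Zv$, and hence
\[
\PP(\|Z\|_\op>8t)\le81^me^{-8m}\le1/32 .
\]
Assume from now on that $\|E\|_\op\le10t$.

By Weyl's inequality, $\operatorname{rank}F\le\operatorname{rank}C\le\min\{d,S\}$. By construction, $\|F\|_\op\le1/(10t)$ and $\|\widehat C-\widehat CF\widehat C\|_\op\le10t$. Moreover, $\widehat CF$ and $F\widehat C$ are orthogonal projections. Substituting $C=\widehat C-E$ gives
\[
C-CFC=(\widehat C-\widehat CF\widehat C)-E+EF\widehat C+\widehat CFE-EFE ,
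\]
where each of the five terms has norm at most $10t$. Therefore
\begin{equation}\label{eq:core}
\|CF\|_\op\le2,\qquad\|FC\|_\op\le2,\qquad\|C-CFC\|_\op\le50t .
\end{equation}

\paragraph{The bias of the cross.} Condition also on Phases 1 and 2, and assume that Phase 2 succeeds. Let $X_s$ and $Y_a$ be the conditional means of $\widehat X_s$ and $\widehat Y_a$. Each of their coordinates is within $t/\sqrt m+t/m$ of the corresponding entry of $M$. By \eqref{eq:skeleton},
\[
X_s=C^\top x_s+b_s,\qquad Y_a=Cy_a+b'_a,\qquad \|b_s\|_2,\ \|b'_a\|_2\le2t .
\]
Expanding the product and using \eqref{eq:core}, we get
\begin{equation}\label{eq:bias}
|X_s^\top FY_a-M_{s,a}|\le50t+4t+4t+0.4t\le59t,\qquad \|F^\top X_s\|_2\le3,\qquad\|FY_a\|_2\le3 .
\end{equation}

\paragraph{The noise of the cross.} The vectors $\xi_s=\widehat X_s-X_s$ and $\xi'_a=\widehat Y_a-Y_a$ are mutually independent. Their coordinates are independent, centered and sub-Gaussian with variance proxy $H^2/N$. So if $\xi$ is one of these vectors and $v$ is independent of $\xi$, then
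\begin{equation}\label{eq:noise}
|\langle v,\xi\rangle|\le t\,d^{-1/4}\|v\|_2
\end{equation}
except with probability at most $1/(100SA)$. We apply this to three families of pairs $(v,\xi)$:
\begin{itemize}
\item $(F^\top X_s,\xi'_a)$, for all $s,a$;
\item $(v_i,\xi'_a)$, for all $a$ and all $v_i$ in an orthonormal basis of the row space of $F$;
\item $(F\widehat Y_a,\xi_s)$, for all $s,a$.
\end{itemize}
There are at most $3SA$ pairs, so \eqref{eq:noise} holds for all of them except with probability at most $1/32$.

The second family gives $\|F\xi'_a\|_2\le\|F\|_\op\sqrt d\;t\,d^{-1/4}\le d^{1/4}$. Hence $\|F\widehat Y_a\|_2\le4d^{1/4}$. The other two families then give
\[
|\widehat Q(s,a)-X_s^\top FY_a|\le|\langle F^\top X_s,\xi'_a\rangle|+|\langle F\widehat Y_a,\xi_s\rangle|\le3t+4t .
\]
Together with \eqref{eq:bias}, this yields $\|\widehat Q-Q^\pi\|_\infty\le66t+t/m\le\theta$. The total failure probability is at most $5/32<1/4$. \qed

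\section{Forest Policy Iteration Analysis}\label{app:fpi}

\subsection{Proof of Lemma~\ref{lem:forest}}

There are at most $S$ walks, and each step ends the current walk with probability at least $1-\gamma$. This proves the bound on the number of samples.

Call a map $\tau:\cS\to\cS\cup\{\dagger\}$ a \emph{tree} if iterating it leads from every state to $\dagger$. Let $P^q$ and $r^q$ be the transition matrix and the reward vector of $q$, and let $\bar p^{\,q}(s'|s)=\sum_aq(a|s)\bar p(s'|s,a)$. We use two classical facts.
\begin{itemize}
\item Wilson's theorem \cite{wilson}: the steps retained by the loop-erased walks form a tree $\tau$, with probability proportional to $\prod_s\bar p^{\,q}(\tau(s)|s)$.
\item The directed matrix-tree theorem \cite{chaiken}: for every stationary policy $q$, randomized or not,
\[
\sum_{\text{trees }\tau}\ \prod_s\bar p^{\,q}(\tau(s)|s)=\det(I-\gamma P^q).
\]
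\end{itemize}

Given the state sequences of all the walks, the actions at different steps are independent. The action on a step from $s$ to $s'$ equals $a$ with probability $q(a|s)\bar p(s'|s,a)/\bar p^{\,q}(s'|s)$. The state sequences also determine which steps are retained. Hence the pair $(\tau,\pi)$ has probability
\[
\frac{\prod_sq(\pi(s)|s)\,\bar p(\tau(s)|s,\pi(s))}{\det(I-\gamma P^q)} .
\]
Write $q(\pi)=\prod_sq(\pi(s)|s)$. Summing over $\tau$ gives
\[
\PP(\texttt{Forest}(q)=\pi)=q(\pi)\,\frac{\det(I-\gamma P^\pi)}{\det(I-\gamma P^q)} .
\]

Fix a state $s_0$. Let $D^\pi$ be the matrix $I-\gamma P^\pi$ with column $s_0$ replaced by $r^\pi$, and define $D^q$ likewise. By Cramer's rule, $V^\pi(s_0)\det(I-\gamma P^\pi)=\det D^\pi$.

Row $s$ of $D^\pi$ depends only on $\pi(s)$, and its average under $q(\cdot|s)$ is row $s$ of $D^q$. The determinant is linear in each row, so $\sum_\pi q(\pi)\det D^\pi=\det D^q$. Therefore
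\[
\EE[V^\pi(s_0)]=\frac{\det D^q}{\det(I-\gamma P^q)}=V^q(s_0).
\]
The identity for $Q^\pi$ follows from \eqref{eq:Q}. \qed

\subsection{Proof of Lemma~\ref{lem:debias}}

By Hoeffding's inequality, more than half of the $J$ calls at level $\ell$ succeed, except with probability at most $e^{-J/8}\le4^{-L-1}$. In that case $\|\widehat Q_\ell-Q^\pi\|_\infty\le\theta_\ell$. Because of the clipping, the error never exceeds $2H$. Thus
\[
\EE\|\widehat Q_\ell-Q^\pi\|_\infty^2\le\theta_\ell^2+4^{-L}H^2\le2\theta_\ell^2 .
\]
This also holds for $\ell=0$.

The sum defining $\EE[G]$ telescopes to $\EE[\widehat Q_L]$, so the bias bound follows from Jensen's inequality. Next,
\[
\EE\|G\|_\infty^2=\sum_{\ell=1}^L4^\ell\,\EE\|\widehat Q_\ell-\widehat Q_{\ell-1}\|_\infty^2\le\sum_{\ell=1}^L4^\ell(4\theta_\ell^2+4\theta_{\ell-1}^2)=20LH^2 .
\]
The expected number of samples is at most $\sum_{\ell=1}^L4^{-\ell}\cdot2Jc/\theta_\ell^2=2JLc/H^2$. \qed

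\subsection{Proof of Theorem~\ref{thm:reduction}}

\paragraph{One run.} First ignore the limit of $4B$ samples. Fix a state $s$ and let $Z_k=\sum_a\exp(\eta\sum_{i\le k}G_i(s,a))$, so that $Z_0=A$. Hoeffding's lemma, applied to the distribution $q_k(\cdot|s)$, gives
\[
\log(Z_k/Z_{k-1})\le\eta\langle q_k(\cdot|s),G_k(s,\cdot)\rangle+\tfrac12\eta^2\|G_k\|_\infty^2 .
\]
Let $\pi^\star$ be an optimal deterministic policy. Sum over $k$ and use $\log Z_K\ge\eta\sum_kG_k(s,\pi^\star(s))$ to obtain
\begin{equation}\label{eq:hedge}
\sum_{k=1}^K\langle e_{\pi^\star(s)}-q_k(\cdot|s),\,G_k(s,\cdot)\rangle\le\frac{\log A}{\eta}+\frac\eta2\sum_{k=1}^K\|G_k\|_\infty^2 .
\end{equation}

The policy $q_k$ is determined by the first $k-1$ iterations. By Lemmas~\ref{lem:forest} and~\ref{lem:debias}, the conditional mean of $G_k$ given these iterations is within $\sqrt2\,\theta_L$ of $Q^{q_k}$ in every entry. Also, $\EE\|G_k\|_\infty^2\le20LH^2$. Taking expectations in \eqref{eq:hedge}, we get for every $s$
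\[
\frac1K\sum_{k=1}^K\EE\big[Q^{q_k}(s,\pi^\star(s))-V^{q_k}(s)\big]\le2\sqrt2\,\theta_L+2H\sqrt{\frac{10L\log A}{K}}\le\frac{\eps}{8H}+\frac{\eps}{8H}.
\]

The performance difference identity \cite{kakade} states that
\[
V^\star-V^q=(I-\gamma P^{\pi^\star})^{-1}\big(Q^q(\cdot,\pi^\star(\cdot))-V^q\big).
\]
The inverse matrix is nonnegative, has row sums $H$, and does not depend on $q$. Moreover, $\EE[V^{\pi_k}]=\EE[V^{q_k}]$ by Lemma~\ref{lem:forest}. So the output of the run satisfies
\[
\EE\big[V^\star(s)-V^{\pi^{(j)}}(s)\big]\le\eps/4\qquad\text{for every }s .
\]

\paragraph{Repeated runs.} By Markov's inequality, the gap at a given state exceeds $\eps/2$ with probability at most $1/2$. A run uses at most $B$ samples in expectation, so it is stopped with probability at most $1/4$. With the limit in force, each run is therefore $\eps/2$-optimal at a given state with probability at least $1/4$.

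Let $\overline V=\max_jV^{\pi^{(j)}}$, where the maximum is taken state by state. Since $S(3/4)^R\le\delta/2$, we have $\overline V\ge V^\star-\eps/2$ at all states with probability at least $1-\delta/2$.

\paragraph{Switching.} Suppose also that the estimates $\widehat V_j$ are accurate. Then for every $s$,
\[
r(s,\hat\pi(s))+\gamma\sum_{s'}p(s'|s,\hat\pi(s))\overline V(s')\ \ge\ V^{\pi^{(j(s))}}(s)\ \ge\ \overline V(s)-\frac{\eps}{2H}.
\]
In vector form, $r^{\hat\pi}\ge(I-\gamma P^{\hat\pi})\overline V-\frac{\eps}{2H}\one$. Multiplying by the nonnegative matrix $(I-\gamma P^{\hat\pi})^{-1}$ gives $V^{\hat\pi}\ge\overline V-\eps/2\ge V^\star-\eps$.

The runs use at most $4BR=\tO((SH^5+cH^2)/\eps^2)$ samples. The final rollouts use $\tO(SH^5/\eps^2)$ more. \qed

\section{Lower Bound Analysis}\label{app:lower}

Throughout, $k=\lfloor n/8\rfloor$, so $k\ge16$ and $n\le9k$. Also $\gamma\ge0.9$.

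\subsection{The hard family}

The family depends on an integer $3\le d\le k$ and a number $\rho>0$. Set
\[
\zeta=2\eps(1-\gamma^2)\in\Big[\frac{2\eps}H,\frac{4\eps}H\Big],\qquad x=\frac\zeta\rho,\qquad\lambda=\frac{\zeta}{\rho^2},\qquad b_1=\frac\zeta\gamma,\qquad b_2=\frac{(1-\gamma^2)x}{\gamma^2}.
\]
We require
\begin{equation}\label{eq:valid}
\rho\ge8/H\qquad\text{and}\qquad\lambda\le\gamma H .
\end{equation}
Then $x\le\eps/2$, $b_1\le5\eps/H\le1/2$, and $b_2\le10\eps/(\rho H^2)\le1/2$.

\paragraph{Actions and states.} The actions are split into sets $\cA_0,\cA_1,\cA_3$ of size $k$ and a remainder $\cA_2$ of size at least $k$. The states are:
\begin{itemize}
\item four sets $\cS_0,\cS_1,\cS_2,\cS_3$ of size $k$;
\item a state $h_s$ for each $s\in\cS_1$, and a state $h_a$ for each $a\in\cA_1$;
\item an absorbing state $\ominus$ with reward $-1$;
\item a set $\cS_+$ of $n-6k-1\ge k$ absorbing states with reward $1$, one of which is called $\oplus$.
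\end{itemize}
All other rewards are zero. If $d>3$, split each of $\cS_3$ and $\cA_3$ into $d-3$ groups, $\cS_{3,j}$ and $\cA_{3,j}$, of size at least $k/(2d)$. These groups serve only to raise the rank to $d$.

\paragraph{Transitions.} We use two kinds of moves.
\begin{itemize}
\item To \emph{pay $z$}, for $|z|\le\gamma H$, is to go to $\oplus$ or $\ominus$ with probabilities $(1\pm z/(\gamma H))/2$. Such a pair has value $z$.
\item To \emph{wait with bias $\beta$} is to stay in the current state $s$ with probability $\gamma$, and to go to $\oplus$ or $\ominus$ with probabilities $(1-\gamma)(1\pm\beta)/2$. Such a pair has value $\gamma^2V(s)+\gamma\beta$.
\end{itemize}
For $(s^*,a^*)\in\cS_1\times\cA_1$, the MDP $\mathsf M_{s^*,a^*}$ is defined by the following table.
\begin{center}
\begin{tabular}{ll}
\toprule
Pair $(s,a)$ & Move\\
\midrule
$\cS_0\times\cA_0$ & pay $\lambda$\\
$\cS_0\times\cA_1$ & go to $h_a$\\
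$\cS_1\times\cA_0$ & go to $h_s$\\
$\cS_1\times\cA_1$ & wait, with bias $b_1$ at $(s^*,a^*)$ and $0$ elsewhere\\
any action at a state $h_z$ & wait, with bias $b_2$ if $z\in\{s^*,a^*\}$ and $0$ otherwise\\
$\cS_2\times\cA_1$ and each $\cS_{3,j}\times\cA_{3,j}$ & pay $\gamma H$\\
any other pair at a non-absorbing state & pay $0$\\
\bottomrule
\end{tabular}
\end{center}
The reference MDP $\mathsf M_0$ is the same with all biases equal to zero.

\subsection{The value matrices}

\begin{lemma}\label{lem:structure}
In $\mathsf M_{s^*,a^*}$, the value matrix $Q$ of every stationary policy has rank exactly $d$ and satisfies
\[
\alpha(Q)\le3,\qquad\mu(Q)^2\le9\max\{2,\ (2+4\rho^2)/d\}.
\]
If $d=3$, then also $\kappa(Q)\le25\gamma H/\lambda$.
\end{lemma}

\begin{proof}
The states $h_{s^*}$ and $h_{a^*}$ have value $\gamma b_2/(1-\gamma^2)=x/\gamma$. The other states $h_z$, and all states in $\cS_1\setminus\{s^*\}$, have value $0$ under every policy. Since $\lambda\rho=x$ and $\lambda\rho^2=\zeta=\gamma b_1$, the table gives
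\begin{equation}\label{eq:decomp}
Q=\lambda\,uw^\top+\gamma H\,f\one_{\cA_1}^\top+H\,g\one^\top+\gamma H\sum_{j=1}^{d-3}\one_{\cS_{3,j}}\one_{\cA_{3,j}}^\top ,
\end{equation}
where
\begin{align*}
u&=\one_{\cS_0}+\rho e_{s^*}, & w&=\one_{\cA_0}+\rho e_{a^*},\\
f&=\one_{\cS_2}+\frac{\gamma V(s^*)}{H}e_{s^*}, & g&=\one_{\cS_+}-e_\ominus+\frac{x}{\gamma H}(e_{h_{s^*}}+e_{h_{a^*}}).
\end{align*}
The entries of $f$ and $g$ lie in $[-1,1]$.

Let $v$ be a linear combination of the $d$ left factors in \eqref{eq:decomp}, with coefficients $c_1,c_2,c_3$ on $u,f,g$. It equals $c_1,c_2,c_3$ on $\cS_0,\cS_2,\cS_+$, respectively. On each $\cS_{3,j}$ it equals the coefficient of that group. So the left factors are linearly independent, and $\|v\|_2^2\ge k(c_1^2+c_2^2+c_3^2)$. Outside the groups, $v(s)^2\le(1+\rho^2)(c_1^2+c_2^2+c_3^2)$. Hence
\begin{equation}\label{eq:left}
\|v\|_\infty^2\le\max\{2d,\ 1+\rho^2\}\,\|v\|_2^2/k .
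\end{equation}

Now let $v$ be a linear combination of the $d$ right factors, with coefficients $c_1,c_2,c_3$ on $w,\one_{\cA_1},\one$. It takes the values
\[
z_0=c_1+c_3\ \text{ on }\cA_0,\qquad z_1=c_2+c_3\ \text{ on }\cA_1\setminus\{a^*\},\qquad z_2=c_3\ \text{ on }\cA_2 .
\]
On each $\cA_{3,j}$ it equals $c_3$ plus the coefficient of that group. So the right factors are linearly independent too.

Every action other than $a^*$ lies in a set of size at least $k/(2d)$ on which $v$ is constant. Also $v(a^*)=z_1+\rho(z_0-z_2)$, and $\|v\|_2^2\ge(k-1)(z_0^2+z_1^2+z_2^2)$. Hence
\begin{equation}\label{eq:right}
\|v\|_\infty^2\le\max\{2d,\ 2+4\rho^2\}\,\|v\|_2^2/k .
\end{equation}

It follows that $Q$ has rank $d$, and that its column and row spaces are spanned by the left and right factors. The quantity $\|U_{s,:}\|_2$ is the maximum of $|v(s)|$ over unit vectors $v$ in the column space, and similarly for $W$. So \eqref{eq:left}, \eqref{eq:right} and $n\le9k$ give the coherence bound.

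We have $\|Q\|_\infty=H$, and the rows in $\cS_+$ give $\|Q\|_{\rm F}^2\ge knH^2$. So $\alpha(Q)\le\sqrt{n/k}\le3$.

Finally, let $d=3$. The matrix $[u,f,g]$ has least singular value at least $\sqrt k$. For the right factors, $(c_1,c_2,c_3)=(z_0-z_2,\,z_1-z_2,\,z_2)$, so $\|c\|_2^2\le5\|z\|_2^2$. Hence $[w,\one_{\cA_1},\one]$ has least singular value at least $\sqrt{(k-1)/5}\ge0.4\sqrt k$. The smallest coefficient in \eqref{eq:decomp} is $\lambda$, so $\sigma_3(Q)\ge0.4\lambda k$. Since $\sigma_1(Q)\le nH\le9kH$, we get $\kappa(Q)\le22.5H/\lambda\le25\gamma H/\lambda$.
\end{proof}

\subsection{The information bound}

\begin{lemma}\label{lem:info}
Suppose that a learner uses at most $T$ samples and returns an $\eps$-optimal stationary policy with probability at least $3/4$ on every $\mathsf M_{s^*,a^*}$. Then
\[
T\ge\frac{kH^3}{400\,\eps^2}\min\{k,\ \rho^2H^2\}.
\]
\end{lemma}

\begin{proof}
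Consider a stationary policy $q$ in $\mathsf M_{s^*,a^*}$. Let $q_0,q_1,q_*$ be the probabilities that it gives to $\cA_0$, $\cA_1$ and $a^*$ at the state $s^*$. Since $1-\gamma^2q_1\ge\max\{q_0,1-\gamma^2\}$,
\[
V^q(s^*)=\frac{q_0x+q_*\zeta}{1-\gamma^2q_1}\le x+2\eps q_* .
\]
Always playing $a^*$ gives the value $2\eps$, and $x\le\eps/2$. So an $\eps$-optimal policy has $q_*\ge1/4$.

Let $\hat q$ be the learner's output, and let $\mathcal E_{s,a}$ be the event $\{\hat q(a|s)\ge1/4\}$. Let $\PP_{s,a}$ and $\PP_0$ be the laws of the interaction in $\mathsf M_{s,a}$ and $\mathsf M_0$, stopped after at most $T$ samples. All averages below are over the $k^2$ pairs $(s,a)\in\cS_1\times\cA_1$.

We have $\PP_{s,a}(\mathcal E_{s,a})\ge3/4$. For each $s$, at most four of the events $\mathcal E_{s,a}$ can occur together. So the average of $\PP_0(\mathcal E_{s,a})$ is at most $4/k\le1/4$. The average total variation distance between $\PP_0$ and $\PP_{s,a}$ is therefore at least $1/2$. By the inequalities of Pinsker and Jensen, the average of $\mathrm{KL}(\PP_0\|\PP_{s,a})$ is at least $1/2$.

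For $|\beta|\le1/2$, the divergence between waiting with bias $0$ and waiting with bias $\beta$ is
\[
-\frac{1-\gamma}{2}\log(1-\beta^2)\le\frac{\beta^2}{H}.
\]
Let $N(s,a)$ be the number of samples at the pair $(s,a)$, and let $N(h)$ be the number of samples at the state $h$. The chain rule for divergences gives
\[
\mathrm{KL}(\PP_0\|\PP_{s,a})\le\frac{b_1^2}{H}\,\EE_0[N(s,a)]+\frac{b_2^2}{H}\,\EE_0[N(h_s)+N(h_a)] .
\]
Averaging, and using the bounds on $b_1$ and $b_2$, we obtain
\[
\frac12\le\frac TH\Big(\frac{b_1^2}{k^2}+\frac{b_2^2}{k}\Big)\le\frac{T\eps^2}{kH^3}\Big(\frac{25}{k}+\frac{100}{\rho^2H^2}\Big).
\]
The lemma follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

(a) If $d>k$, replace $d$ by $k$. This shrinks the class, and it leaves $\min\{n,\mu^2dH^2\}=n$ unchanged. So assume $d\le k$, and take $\rho^2=\mu^2d/72\ge1$. Then \eqref{eq:valid} holds, because $\rho\ge1\ge8/H$ and $\lambda\le\zeta\le1$. By Lemma~\ref{lem:structure}, every value matrix has rank $d$ and
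\[
\mu(Q)^2\le\max\{18,\ 6+\mu^2/2\}\le\mu^2 .
\]
The family therefore lies in $\cM(d,\mu)$. Lemma~\ref{lem:info} and $k\ge n/9$ give the claim.

(b) Take $d=3$, and choose $\rho$ so that $\lambda=25\gamma H/\kappa\le\gamma H$. Then
\[
\rho^2H^2=\frac{\zeta\kappa H}{25\gamma}\ge\frac{2\kappa\eps}{25}\ge64,
\]
so \eqref{eq:valid} holds. By Lemma~\ref{lem:structure}, the family lies in $\cM_{\rm wc}(3,3,\kappa)$. Lemma~\ref{lem:info}, with $\rho^2H^2\ge2\kappa\eps/25$, gives the claim. \qed

\end{document}
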